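# Tight Dependence on the Number of Hidden Classes in Multinomial Logit Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study assortment bandits with *latent-class logit* choice. Every customer belongs to one of $L$ hidden classes, each class has its own multinomial logit (MNL) preferences over $N$ products, and the learner observes only the purchase. The model has about $NL$ parameters, yet we show that each additional class multiplies the minimax regret by about $\sqrt N$. More precisely, when the classes are separated on an optimal assortment, the minimax regret over a long horizon $T$ is $N^{L/2\pm O(1)}\sqrt T$, up to logarithms and factors depending on $L$ and the separation.

For the upper bound, we prove that an optimistic algorithm, `OFU-LCL`, has regret $\tilde O(\gamma^{7/2}N^{(L+3)/2}\sqrt T)$ under arbitrary assortment constraints, where $\gamma$ is a condition number of one optimal assortment. The bound does not depend on the size of the preference weights or on the smallest class share. For the lower bound, we prove that every algorithm has regret $\Omega_L(N^{(L-2)/2}\sqrt T)$, even when $\gamma=O(L)$ and every assortment is allowed. Consequently, no bound $f(L)\,\mathrm{poly}(N)\,T^a$ with $a<2/3$ is possible. This impossibility persists when all preference weights lie in $[0,1]$.

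## 1 Introduction

In an *assortment bandit*, a seller repeatedly offers a subset of products and observes which one, if any, the customer buys. There are exponentially many assortments, so learning relies on a model of choice. The best understood one is the MNL model, whose minimax regret is $\tilde\Theta(\sqrt{NT})$ in the standard capacitated setting [2, 7].

A single MNL model gives all customers the same substitution pattern. The usual remedy is the *latent-class logit* (LCL) model, a mixture of $L$ MNL models [13]. Mixtures of logits can approximate any random utility model [18], and $L$ controls how much heterogeneity is represented. Regret analyses with heterogeneous customers typically let the seller see a type or a profile before making an offer [5, 12]. For anonymous customers, the class is never observed.

Two benchmarks are then available. The single-class lower bound is $\Omega(\sqrt{NT})$. Treating each assortment of at most $K$ products as a separate arm gives $O(\sqrt{N^KT})$ [3]. Since the model has only about $NL$ parameters, one might expect the truth to be near the first benchmark. This leads to our first question:

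*Can an LCL bandit be learned with $\sqrt T$ regret and a power of $N$ that does not depend on the number of classes?*

We show that it cannot. The purchases of different classes can compensate for one another so that a better assortment stays invisible until about $L$ particular products are offered together.

A matching upper bound faces a different obstacle. Choice probabilities are rational functions of the assortment, and clearing their $L$ denominators gives a linear problem of dimension $O(N^L)$. However, this step multiplies estimation errors by the ratio between denominators on different assortments. That ratio is unbounded over the model class, and it is very large on our hard instances. Hence the second question:

*At what rate does the exponent of $N$ grow with $L$ when the preference weights are unrestricted?*

Under a separation condition on one optimal assortment, we determine this exponent up to an absolute additive constant. Our contributions are the following.

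- We prove that `OFU-LCL` has regret $\tilde O(\gamma^{7/2}N^{(L+3)/2}\sqrt T)$ for any family of feasible assortments (Theorem 1). The main tool is a truncated quadratic identity that detects an incorrect class share regardless of the scale of the weights.
- We prove a lower bound $\Omega_L(N^{(L-2)/2}\sqrt T)$ for long horizons and every capacity $K\ge L-1$, including $K=N$ (Theorem 2). The hard instances satisfy the separation condition, so both bounds concern the same class of models.
- When one product must be chosen from each of $L$ categories, we show that $L$ equally likely classes make the problem essentially as hard as an unstructured bandit (Theorem 3).
- We show that the exponent of $N$ is $\Omega(\sqrt L)$ even when all weights lie in $[0,1]$ (Theorem 4).

Our results concern statistical complexity. Appendix A discusses related work and the origin of the techniques we use.

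## 2 Problem Setting

There are $N$ products with known revenues $r_i\in[0,1]$, and a no-purchase option $0$ with $r_0=0$. For $S\subseteq[N]$, write $S_+=S\cup\{0\}$. In round $t\in[T]$, the learner offers an assortment $S_t$ from a known family $\mathcal F$ and observes the choice $i_t\in(S_t)_+$.

### 2.1 Latent-Class Logit Model

An $L$-class model $\theta=(\alpha,v)$ consists of shares $\alpha_\ell\ge0$ that sum to one, and weights $v_{\ell i}\ge0$ with $v_{\ell0}=1$. For $i\in S_+$, let
$$
\pi_\ell(i\mid S)=\frac{v_{\ell i}}{\sum_{k\in S_+}v_{\ell k}},\qquad
P_\theta(i\mid S)=\sum_{\ell=1}^L\alpha_\ell\,\pi_\ell(i\mid S).
$$
Both probabilities are zero for $i\notin S_+$. The expected revenue is $R_\theta(S)=\sum_i r_iP_\theta(i\mid S)$.

**Assumption 1 (LCL choice).** There is an unknown $L$-class model $\theta^*$ such that, given the past and $S_t$, the choice $i_t$ has distribution $P_{\theta^*}(\cdot\mid S_t)$.

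We write $P^*=P_{\theta^*}$ and $R^*=R_{\theta^*}$, and define
$$
\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{S\in\mathcal F}R^*(S)-R^*(S_t)\Big).
$$

### 2.2 Assumptions

The *separation* and the *condition number* of $\theta$ on $S$ are
$$
\sigma(\theta,S)=\min_{\|a\|_1=1}\Big\|\sum_{\ell=1}^L a_\ell\,\pi_\ell(\cdot\mid S)\Big\|_1,\qquad
\Gamma(\theta,S)=\frac{|S_+|}{\sigma(\theta,S)}.
$$
If $\Gamma(\theta,S)$ is finite, then $L\le|S_+|\le\Gamma(\theta,S)$.

**Assumption 2 (Separation on one optimal assortment).** The learner knows $L$ and a number $\gamma$ such that $\Gamma(\theta^*,S^*)\le\gamma$ for some optimal $S^*\in\mathcal F$.

**Discussion of assumptions.** Assumption 2 says that, if the weights were known, sales on $S^*$ would determine the class shares stably. It is the analogue of the observability conditions used for partially observable decision processes [10, 17]. It holds with $\gamma=(|S^*|+1)/\sigma(\theta^*,S^*)$ whenever the $L$ class distributions on $S^*$ are linearly independent. Classes may coincide on other assortments, shares may be arbitrarily small, and weights may be arbitrarily large.

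## 3 Optimistic Algorithm for LCL Bandits

### 3.1 Algorithm: `OFU-LCL`

**Model estimation.** Set
$$
\xi=\frac1{\lceil12\gamma T\rceil},\qquad J=\left\lceil \frac{N\log(N/\xi)}{\log(1+\xi)}\right\rceil .
$$
Let $\Theta$ be the finite set of $L$-class models whose shares are multiples of $\xi$ and whose weights lie in $\{(1+\xi)^j: j\in\mathbb Z,\ |j|\le J\}$. This set approximates every $L$-class model (Lemma 1). With $\mathbf e_i$ the $i$-th unit vector and $b=4\log(2|\Theta|/\delta)$, define
$$
\mathcal L_t(\theta)=\sum_{s<t}\|P_\theta(\cdot\mid S_s)-\mathbf e_{i_s}\|_2^2,\qquad
\mathcal C_t=\Big\{\theta\in\Theta:\mathcal L_t(\theta)\le\min_{\theta'\in\Theta}\mathcal L_t(\theta')+2b+2\Big\}. \tag{1}
$$

**Optimism over well-conditioned pairs.** Call $(\theta,S)$ *admissible* if $\Gamma(\theta,S)\le2\gamma$. The algorithm is optimistic only over admissible pairs.

> **Algorithm 1** `OFU-LCL` (Optimism in the Face of Uncertainty for LCL)
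>
> 1. **Inputs:** family $\mathcal F$, revenues $r$, and parameters $L,\gamma,T,\delta$.
> 2. **For** $t=1,\dots,T$:
>    - Compute $\mathcal C_t$ as in (1).
>    - Choose an admissible $(\theta_t,S_t)\in\mathcal C_t\times\mathcal F$ maximizing $R_\theta(S)$. If there is none, choose any $S_t\in\mathcal F$.
>    - Offer $S_t$ and observe $i_t$.

### 3.2 Regret Bound of `OFU-LCL`

The complete proof of the following bound is in Appendix C.

**Theorem 1 (Regret bound of `OFU-LCL`).** Suppose that Assumptions 1 and 2 hold. Let $\delta\in(0,1)$ and $\Lambda=\log(2N\gamma T/\delta)$. With probability at least $1-\delta$,
$$
\mathrm{Regret}(T)\le C\,\gamma^{7/2}L^{5/2}N^{3/2}\Lambda^{3/2}\sqrt{\binom{N+1}{L}\,T},
$$
where $C$ is an absolute constant.

**Discussion of Theorem 1.** The number of classes enters an exponent only through the binomial coefficient. In particular, $\gamma$ has a fixed power. If $\sigma(\theta^*,S^*)\ge\sigma$, we may always take $\gamma=(N+1)/\sigma$, which gives $\tilde O(\sigma^{-7/2}N^{L/2+5}\sqrt T)$ even for optimal assortments of linear size.

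**Proof sketch of Theorem 1.** By optimism, it suffices to count rounds in which $\theta_t$ mispredicts the choices on $S_t$. We assign to each round a set of $L$ *anchors* in $(S_t)_+$. Under $\theta_t$, on any assortment containing the anchors, their choice probabilities determine the ratios $y_\ell=\alpha_\ell/z_\ell$ linearly. Here $z_\ell$ is the suitably normalized denominator of class $\ell$.

A prediction error therefore violates either a linear relation among choice probabilities or one of the equations $y_\ell z_\ell=\alpha_\ell$. The latter equation is unstable when $z_\ell$ is large. We replace it by
$$
y_\ell\,(y_\ell\tilde z_\ell-\alpha_\ell)\approx0,
$$
where $\tilde z_\ell$ uses truncated weights. Truncation matters only when $y_\ell$ is small, and then the extra factor $y_\ell$ absorbs the bias.

For fixed anchors, both kinds of violation are linear in $O(NL^2)$ features that do not depend on $\theta_t$ (Lemma 4). An elliptical potential argument limits the number of violations per anchor set (Lemma 5), and there are $\binom{N+1}{L}$ anchor sets.

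## 4 Lower Bounds for LCL Bandits

### 4.1 Hard Instances

**Relay classes.** Divide the products into groups $G_1,\dots,G_m$ and hide one product $h_j$ in each group. Suppose that the seller offers one product per group. A *leader* class buys the first wrong product among the first $m-1$ groups. Each of those groups also has a *substitute* class, which buys $h_j$ if it is offered and otherwise continues as the leader would.

Each offered product from these groups is then bought by exactly one class, and exactly one class reaches $G_m$. That class is the leader only if all earlier guesses are right, and only the leader has an extra preference for $h_m$. This pattern of replacement comes from the lower bound of Kwon et al. [14] for latent MDPs. We realize it with static logit weights.

**Steering classes.** Under a capacity constraint, the seller could expose the relay by skipping a group. We make the relay classes rare and add two large classes that make all such experiments costly. They encode a subset-sum constraint, as in the NP-hardness proof of Rusmevichientong et al. [20].

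### 4.2 Regret Lower Bounds

The complete proofs are in Appendix D. Below, $c>0$ is an absolute constant.

**Theorem 2 (Capacity constraints).** Let $L\ge3$, $n=\lfloor(N-1)/(L-2)\rfloor\ge2$, and $\mathcal F=\{S:|S|\le K\}$ with $L-1\le K\le N$. There are revenues for which the following holds. For every $T$ and every algorithm, some $L$-class model satisfies Assumption 2 with $\gamma=14L$ and has
$$
\mathbb E\,\mathrm{Regret}(T)\ge\frac{c}{L^2}\min\Big\{\sqrt{n^{L-2}\,T},\ L^{-2L}N^{-1/3}T^{2/3}\Big\}.
$$

**Theorem 3 (One product per category).** Let the products form $L\ge1$ categories of size $n\ge2$, all with unit revenue. Let $\mathcal F$ consist of the assortments with exactly one product from each category. For every $T$ and every algorithm, some $L$-class model with equal shares satisfies Assumption 2 with $\gamma=2(L+1)$ and has
$$
\mathbb E\,\mathrm{Regret}(T)\ge c\min\Big\{\sqrt{n^LT/L},\ T/L\Big\}.
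$$

Theorem 1 with $\delta=1/T$ and Theorem 2 together give the following.

**Corollary 1 (Minimax regret).** Let $L\ge3$, $N\ge2L$, $L-1\le K\le N$, $\gamma\ge14L$ and $T\ge N^{3L}$. Let $\mathfrak R$ be the minimax expected regret with capacity $K$, over all revenues and models satisfying Assumptions 1 and 2. There are constants $c_L,C_L>0$ depending only on $L$ such that
$$
c_L\,N^{L/2-1}\sqrt T\ \le\ \mathfrak R\ \le\ C_L\,\gamma^{7/2}N^{L/2+3/2}\sqrt T\,\log^{3/2}(N\gamma T).
$$

**Discussion of Theorems 2 and 3.** The lower bounds remain valid if Assumption 2 is dropped, since this only enlarges the model class. At $T=N^{3L}$, Corollary 1 gives regret at least $c_LN^{2L-1}$. Taking $L$ large and then $N\to\infty$ rules out every bound $f(L)N^pT^a$ with constants $p$ and $a<2/3$.

Theorem 3 needs neither rare classes nor a long horizon. For $T\ge Ln^L$, it matches the unstructured bound $O(\sqrt{n^LT})$ of [3] within a factor $O(\sqrt L)$.

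**Proof sketch of Theorem 2.** The relay makes all assortments with one product per group uninformative, apart from the hidden one (Lemma 6). Every other assortment loses an amount of revenue that depends only on $L$ (Lemma 7). If the relay has total share $\mu$, one experiment yields information of order $\mu^2$. Thus the learner must either search among $n^{L-2}$ nearly optimal assortments or pay for many costly experiments (Lemma 8).

**Bounded-weight extension.** The relay uses large weights, whereas MNL bandits are often studied with weights in $[0,1]$ [2]. In Appendix E we obtain exact cancellation with such weights, using quadratically many classes.

**Theorem 4 (Weights in $[0,1]$).** Let $m\ge1$, $L\ge3+\frac32m(m+1)$, $N\ge2m+1$, and $\mathcal F=\{S:|S|\le K\}$ with $m+1\le K\le N$. There are revenues and a constant $c_m>0$, depending only on $m$, for which the following holds. For every $T\ge N^{3m+2}$ and every algorithm, some $L$-class model with all weights in $[0,1]$ has
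$$
\mathbb E\,\mathrm{Regret}(T)\ge c_m\sqrt{N^mT}.
$$

Assumption 2 is not claimed for these instances. Taking $T=N^{3m+2}$ again excludes every bound $f(L)N^pT^a$ with $a<2/3$.

## 5 Conclusions

For latent-class logit bandits that are separated on an optimal assortment, the exponent of $N$ in the minimax regret is $L/2$, up to an absolute additive constant. The two bounds identify the same cause. A set of $L$ products suffices to test a candidate model, and a learner may have to search through nearly that many products jointly before it sees any evidence of a better assortment.

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] S. Agrawal, V. Avadhanula, V. Goyal, and A. Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.

[3] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

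[4] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

[5] F. Bernstein, S. Modaresi, and D. Sauré. A dynamic clustering approach to data-driven assortment personalization. *Management Science*, 2019.

[6] X. Chen, C. Shi, Y. Wang, and Y. Zhou. Dynamic assortment planning under nested logit models. *Production and Operations Management*, 2021.

[7] X. Chen and Y. Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*, 2018.

[8] F. Chierichetti, R. Kumar, and A. Tomkins. Learning a mixture of two multinomial logits. *ICML*, 2018.

[9] S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.

[10] N. Golowich, A. Moitra, and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*, 2022.

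[11] Y. Han, Y. Wang, and X. Chen. Adversarial combinatorial bandits with general non-linear reward functions. *ICML*, 2021.

[12] N. Kallus and M. Udell. Dynamic assortment personalization in high dimensions. *Operations Research*, 2020.

[13] W. Kamakura and G. Russell. A probabilistic choice model for market segmentation and elasticity structure. *Journal of Marketing Research*, 1989.

[14] J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. *NeurIPS*, 2021.

[15] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[16] S. Li, Q. Luo, Z. Huang, and C. Shi. Online learning for constrained assortment optimization under Markov chain choice model. *Operations Research*, 73(1):109–138, 2025.

[17] Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

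[18] D. McFadden and K. Train. Mixed MNL models for discrete response. *Journal of Applied Econometrics*, 2000.

[19] S. Oh and D. Shah. Learning mixed multinomial logit model from ordinal data. *NeurIPS*, 2014.

[20] P. Rusmevichientong, D. Shmoys, C. Tong, and H. Topaloglu. Assortment optimization under the multinomial logit model with random choice parameters. *Production and Operations Management*, 2014.

[21] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

## Appendix A: Related Work

The table omits logarithms and factors depending only on $L$ and $\gamma$. Lower bounds are for sufficiently long horizons.

| Result | Classes | Setting | Regret |
|---|---|---|---|
| [2, 7] | $1$ | weights in $[0,1]$, $K\le N/4$ | $\Theta(\sqrt{NT})$ |
| [3] | any | any $\mathcal F$ | $O(\sqrt{\lvert\mathcal F\rvert T})$ |
| Theorem 1 | $L$ | separated, any $\mathcal F$ | $O(\sqrt{N^{L+3}T})$ |
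| Theorem 2 | $L$ | separated, $K\ge L-1$ | $\Omega(\sqrt{N^{L-2}T})$ |
| Theorem 3 | $L$ | separated, $L$ categories | $\Omega(\sqrt{N^{L}T})$ |
| Theorem 4 | $L$ | weights in $[0,1]$ | $N^{\Omega(\sqrt L)}\sqrt T$ |

**Assortment bandits beyond MNL.** Regret bounds are known for nested logit choice [6], Markov chain choice [16], and customers with observed types or profiles [5, 12]. The closest lower bound is due to Han, Wang and Chen [11]. They obtain regret of order $\sqrt{N^KT}$ from reward feedback when the logit weights may change adversarially in every round. Our lower bounds use a fixed population with a prescribed number of classes, and the learner observes which product is bought.

**Mixtures of logits.** Identification and estimation of logit mixtures are studied in [8, 19]. Those works do not charge for the revenue lost while collecting data. Optimizing an assortment for a known mixture is NP-hard already with two classes [20].

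**Techniques.** Least-squares optimism and the counting of poorly predicted rounds follow Russo and Van Roy [21]. Features that depend on the unknown true model are used in the analysis of bilinear classes [9]. Our anchors form a barycentric spanner [4]. As noted in Section 4.1, the lower bounds adapt ideas from [14] and [20]. To our knowledge, the truncated quadratic witness in Lemma 4 and the bounded-weight construction in Appendix E are new.

## Appendix B: Notations & Definitions

The *prediction error* of a model on an assortment is
$$
\mathrm{err}(\theta,S)=\|P_\theta(\cdot\mid S)-P^*(\cdot\mid S)\|_1\in[0,2].
$$
We write $g=2\gamma$, $x_k(S)=\mathbb 1\{k\in S_+\}$, and $D=(N+1)(1+L+L^2)$.

For $I\subseteq\{0,\dots,N\}$ with $|I|=L$, let
$$
\mathcal S_I=\{S\subseteq[N]: I\subseteq S_+,\ |S_+|\le g\}.
$$
For $S\in\mathcal S_I$, the feature vector $\phi_I(S)\in\mathbb R^D$ has coordinates
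$$
P^*(k\mid S),\qquad x_k(S)P^*(i\mid S),\qquad x_k(S)P^*(i\mid S)P^*(i'\mid S),
$$
for $0\le k\le N$ and $i,i'\in I$. It satisfies $\|\phi_I(S)\|_2\le\|\phi_I(S)\|_1\le3g$. These features are used only in the analysis.

A *choice table* assigns to every assortment $S$ a distribution on $S_+$. We write $T(S)$ for the number of rounds in which $S$ is offered.

## Appendix C: Detailed Regret Analysis for `OFU-LCL` (Theorem 1)

We first establish the required lemmas and then prove the theorem.

### C.1 Approximation by the Finite Model Set

**Lemma 1.** We have $\log|\Theta|=O(NL\Lambda)$. There is $\bar\theta\in\Theta$ such that $\mathrm{err}(\bar\theta,S)\le1/T$ for every $S$, and $(\bar\theta,S^*)$ is admissible.

*Proof.* The size bound follows from $|\Theta|\le(1+1/\xi)^L(2J+1)^{NL}$. We modify each class of $\theta^*$ in three steps.

First, replace zero weights by $\xi/(2N)$. Every denominator is at least one, so each choice distribution moves by at most $\xi$ in $\ell_1$.

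Second, sort the $N+1$ weights and cut the list into blocks wherever a consecutive ratio exceeds $N/\xi$. Rescale the blocks so that these ratios equal $N/\xi$ and option $0$ still has weight one. All weights now lie in $[(N/\xi)^{-N},(N/\xi)^N]$.

For any $S$, consider the highest block that meets $S_+$. The choice distribution conditioned on this block is unchanged. The probability outside the block is at most $\xi$, both before and after rescaling. Hence the distribution moves by at most $4\xi$.

Third, round each weight down to a power of $1+\xi$. Each probability changes by a factor in $[(1+\xi)^{-1},1+\xi]$, so the distribution moves by at most $\xi$.

Finally, round each share up or down to a multiple of $\xi$, preserving the sum. The resulting model $\bar\theta$ belongs to $\Theta$. Since $L\le\gamma$, we get $\mathrm{err}(\bar\theta,S)\le(L+6)\xi\le1/T$. The separation on $S^*$ decreases by at most $6\xi\le1/(2\gamma)\le\sigma(\theta^*,S^*)/2$, which proves admissibility. ∎

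### C.2 Concentration of the Estimated Models

**Lemma 2.** Let $\beta=11gb$. With probability at least $1-\delta$, for all $t\le T$ we have $\bar\theta\in\mathcal C_t$, the algorithm selects an admissible pair, and
$$
\sum_{s<t}\mathrm{err}(\theta_t,S_s)^2\le\beta. \tag{2}
$$

*Proof.* Fix $\theta\in\Theta$ and define
$$
d_s=P_\theta(\cdot\mid S_s)-P^*(\cdot\mid S_s),\qquad
Z_s=2\langle d_s,\mathbf e_{i_s}-P^*(\cdot\mid S_s)\rangle,\qquad
E_t(\theta)=\sum_{s<t}\|d_s\|_2^2.
$$
Then $\mathcal L_t(\theta)-\mathcal L_t(\theta^*)=E_t(\theta)-\sum_{s<t}Z_s$.

Given the past and $S_s$, the variable $Z_s$ has mean zero and lies in an interval of length $4\|d_s\|_2$. By Hoeffding's lemma, $\exp(\pm\frac14\sum_{s<t}Z_s-\frac18E_t(\theta))$ is a supermartingale for either sign. Ville's inequality and a union bound give, with probability at least $1-\delta$,
$$
\tfrac12E_t(\theta)-b\le\mathcal L_t(\theta)-\mathcal L_t(\theta^*)\le\tfrac32E_t(\theta)+b
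\qquad\text{for all }\theta\in\Theta,\ t\le T.
$$

Lemma 1 gives $E_t(\bar\theta)\le1$. Hence $\mathcal L_t(\bar\theta)-\min_\Theta\mathcal L_t\le2b+\frac32$, so $\bar\theta\in\mathcal C_t$. The admissible pair $(\bar\theta,S^*)$ is therefore available in every round.

For $\theta\in\mathcal C_t$, we have $\mathcal L_t(\theta)-\mathcal L_t(\theta^*)\le3b+\frac72$. Thus $E_t(\theta)\le8b+7\le11b$. Every offered assortment has $|(S_s)_+|\le g$, so $\|d_s\|_1^2\le g\|d_s\|_2^2$, and (2) follows. ∎

### C.3 Decomposition of the Prediction Error

Fix an admissible pair $(\theta,S)$. For $0\le k\le N$ and any assortment $S'$, set
$$
w_{\ell k}=\frac{v_{\ell k}}{\sum_{i\in S_+}v_{\ell i}},\qquad
z_\ell(S')=\sum_{k\in S'_+}w_{\ell k}>0,\qquad
y_\ell(S')=\frac{\alpha_\ell}{z_\ell(S')}.
$$
Then $z_\ell(S)=1$, $y(S)=\alpha$, and
$$
P_\theta(k\mid S')=\sum_\ell w_{\ell k}\,y_\ell(S')\qquad(k\in S'_+). \tag{3}
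$$

Let $\Pi$ be the matrix with entries $\Pi_{k\ell}=w_{\ell k}$ for $k\in S_+$. Its columns are the class distributions on $S$, so it has rank $L$. The *anchor set* of $(\theta,S)$ is a set $I\subseteq S_+$ of $L$ rows maximizing $|\det\Pi_I|$, with ties broken by a fixed rule. By Cramer's rule, each row can be written as
$$
\Pi_k=\sum_{i\in I}\lambda_{ki}\Pi_i,\qquad|\lambda_{ki}|\le1.
$$
For $S'\in\mathcal S_I$ and $k\in S_+\setminus I$, define
$$
\hat y(S')=\Pi_I^{-1}\big(P^*(i\mid S')\big)_{i\in I},\qquad
X_k(S')=P^*(k\mid S')-x_k(S')\sum_{i\in I}\lambda_{ki}P^*(i\mid S').
$$

**Lemma 3.** The entries of $\Pi_I^{-1}$ are at most $g$ in absolute value. For every $S'\in\mathcal S_I$,
$$
\|\hat y(S')-y(S')\|_1\le g\,\mathrm{err}(\theta,S'),\qquad|X_k(S')|\le\mathrm{err}(\theta,S'). \tag{4}
$$
Moreover,
$$
\mathrm{err}(\theta,S)\le2\sum_{\ell=1}^L\max\{\hat y_\ell(S)-\alpha_\ell,0\}+2\sum_{k\in S_+\setminus I}|X_k(S)|. \tag{5}
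$$

*Proof.* For every $u\in\mathbb R^L$,
$$
\sigma(\theta,S)\|u\|_1\le\|\Pi u\|_1\le|S_+|\,\|\Pi_Iu\|_1.
$$
Thus the $\ell_1$ operator norm of $\Pi_I^{-1}$ is at most $g$. This bounds its entries and, by (3), proves the first inequality in (4).

If $k\notin S'_+$, then $X_k(S')=0$. Otherwise, (3) shows that the expression defining $X_k(S')$ vanishes when $P^*$ is replaced by $P_\theta$. Its coefficients are at most one in absolute value, which proves the second inequality.

Set $X_k=0$ for $k\in I$. As vectors indexed by $S_+$,
$$
P^*(\cdot\mid S)-P_\theta(\cdot\mid S)=\Pi(\hat y(S)-\alpha)+X(S).
$$
The columns of $\Pi$ are probability vectors. Taking norms gives $\mathrm{err}(\theta,S)\le\|\hat y(S)-\alpha\|_1+\|X(S)\|_1$. Summing coordinates gives $\sum_\ell(\hat y_\ell(S)-\alpha_\ell)=-\sum_kX_k(S)$, and therefore
$$
\|\hat y(S)-\alpha\|_1\le2\sum_\ell\max\{\hat y_\ell(S)-\alpha_\ell,0\}+\|X(S)\|_1.
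$$
These two bounds imply (5). ∎

### C.4 A Linear Witness for the Prediction Error

**Lemma 4.** Let $(\theta,S)$ be admissible with anchor set $I$. Suppose that $\mathrm{err}(\theta,S)\ge\epsilon>0$, and let $0<\rho\le1/(2g^2)$. There is $a\in\mathbb R^D$ such that:

1. $\langle a,\phi_I(S)\rangle=1$.
2. $|\langle a,\phi_I(S')\rangle|\le4g^3\rho$ for every $S'\in\mathcal S_I$ with $\mathrm{err}(\theta,S')\le\rho\epsilon$.
3. $\|a\|_\infty\le2g^2/(\rho\epsilon^2)$.

*Proof.* Note that $g\ge2$ and $\rho\epsilon\le1$. The two sums in (5) have $|S_+|\le g$ terms in total. Hence one term is at least $\epsilon/(2g)$.

**Case 1: $|X_k(S)|\ge\epsilon/(2g)$ for some $k$.** The function $X_k(S')/X_k(S)$ is linear in $\phi_I(S')$, and its coefficients are at most $2g/\epsilon$ in absolute value. It equals one at $S$. By (4), its absolute value is at most $2g\rho$ on the assortments in item 2. Its coefficient vector satisfies all three claims.

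**Case 2: $\Delta:=\hat y_\ell(S)-\alpha_\ell\ge\epsilon/(2g)$ for some $\ell$.** We drop the index $\ell$. Set
$$
u=\hat y(S)=\alpha+\Delta,\qquad\eta=g\rho\epsilon,\qquad w_{\max}=u/\eta.
$$
Since $\eta\le\epsilon/(2g)\le u$, we have $w_{\max}\ge1$. Define
$$
\tilde z(S')=\sum_{k=0}^Nx_k(S')\min\{w_k,w_{\max}\},\qquad
Y(S')=\hat y(S')\big(\hat y(S')\tilde z(S')-\alpha\big).
$$
The function $\hat y$ is linear in the anchor probabilities, and $\tilde z$ is linear in the $x_k$. Hence $Y(S')$ is linear in $\phi_I(S')$. All weights on $S_+$ are at most one, so $\tilde z(S)=1$ and $Y(S)=u\Delta$. Let $a$ be the coefficient vector of $Y/(u\Delta)$. This proves item 1.

Now take $S'$ as in item 2, and omit it from the notation. By (4), $\hat y=y+\zeta$ with $|\zeta|\le\eta$. Expanding gives
$$
Y=y(y\tilde z-\alpha)+\zeta(2y\tilde z-\alpha)+\zeta^2\tilde z.
$$
We have $0\le y\tilde z\le yz=\alpha$, and we bound the three terms in turn.

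- If no weight on $S'_+$ is truncated, the first term is zero. Otherwise $z>w_{\max}$, so $y\le\alpha/w_{\max}\le\eta$, and its absolute value is at most $\alpha\eta$.
- The second term has absolute value at most $\alpha\eta$.
- Since $|S'_+|\le g$, the third term is at most $\eta^2g\,w_{\max}=gu\eta$.

It follows that $|Y|\le(g+2)u\eta\le2gu\eta$. Therefore
$$
\frac{|Y|}{u\Delta}\le\frac{2g\eta}{\Delta}\le4g^3\rho,
$$
which is item 2.

For item 3, use the bound on the entries of $\Pi_I^{-1}$. The coefficients arising from $\hat y^2\tilde z$ are at most $g^2w_{\max}/(u\Delta)\le2g^2/(\rho\epsilon^2)$ in absolute value. Those arising from $\alpha\hat y$ are at most $g/\Delta\le2g^2/\epsilon$. ∎

### C.5 Bound on the Number of Inaccurate Rounds

Set
$$
n_0=\lceil200D\log(gDT)\rceil,\qquad\rho=\frac1{4g^3\sqrt{n_0}},\qquad
\Xi=32g^6n_0^2\,\beta\binom{N+1}{L}.
$$

**Lemma 5.** On the event of Lemma 2, for every $\epsilon\ge1/T$,
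$$
\#\{t\le T:\mathrm{err}(\theta_t,S_t)\ge\epsilon\}\le\Xi/\epsilon^2.
$$

*Proof.* We may assume $\epsilon\le2$. Say that round $t$ *conflicts* with an earlier round $s$ if $\mathrm{err}(\theta_t,S_s)>\rho\epsilon$. By (2), each round conflicts with at most $\beta/(\rho\epsilon)^2$ earlier rounds.

Color the rounds with $\mathrm{err}(\theta_t,S_t)\ge\epsilon$ greedily in chronological order, giving conflicting rounds different colors. This uses at most $1+\beta/(\rho\epsilon)^2\le2\beta/(\rho\epsilon)^2$ colors.

We claim that at most $n_0$ rounds have both the same color and the same anchor set $I$. Suppose that $t_1<\dots<t_{n_0+1}$ do. Let $\phi_j=\phi_I(S_{t_j})$, and let $a_j$ be the vector given by Lemma 4 for $(\theta_{t_j},S_{t_j})$. All these assortments lie in $\mathcal S_I$, and no two of the rounds conflict. Hence
$$
\langle a_j,\phi_j\rangle=1,\qquad\sum_{i<j}\langle a_j,\phi_i\rangle^2\le n_0(4g^3\rho)^2=1.
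$$
All vectors $a_j$ and $\phi_j$ have Euclidean norm at most $W=8g^5T^2\sqrt{Dn_0}$. Since $gDT\ge12$ and $n_0\le201D\log(gDT)$, we have $\log(eW)\le8\log(gDT)$. Lemma 9 now gives $n_0+1\le160D\log(gDT)$, a contradiction.

Multiplying $n_0$ by the number of colors and the number of anchor sets proves the lemma. ∎

### C.6 Regret Bound of `OFU-LCL`

*Proof of Theorem 1.* Work on the event of Lemma 2. The pair $(\bar\theta,S^*)$ is available in every round, so
$$
R^*(S^*)\le R_{\bar\theta}(S^*)+\frac1T\le R_{\theta_t}(S_t)+\frac1T\le R^*(S_t)+\mathrm{err}(\theta_t,S_t)+\frac1T.
$$
Let $\epsilon_0=\sqrt{\Xi/T}\ge1/T$. Lemma 5 gives
$$
\mathrm{Regret}(T)\le1+\epsilon_0T+\int_{\epsilon_0}^\infty\frac{\Xi}{\epsilon^2}\,d\epsilon=1+2\sqrt{\Xi T}.
$$
Since $L\le\gamma$, we have $n_0=O(NL^2\Lambda)$. Lemma 1 gives $\beta=O(\gamma NL\Lambda)$. Thus $\Xi=O\big(\gamma^7L^5N^3\Lambda^3\binom{N+1}L\big)$, as required. ∎

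## Appendix D: Detailed Analysis of the Lower Bounds (Theorems 2 and 3)

Let $G_1,\dots,G_m$ be disjoint groups of products. Write $\mathcal H=G_1\times\dots\times G_m$ and assume $H=|\mathcal H|\ge2$.

### D.1 Relay Classes

Fix $h\in\mathcal H$, $\nu\in(0,1/4]$ and $M>1$. Define $m$ classes as follows. Every unspecified product weight is zero.

- *Substitute $\ell$, for $1\le\ell<m$.* Product $h_\ell$ has weight $M^{m-\ell}$. For $\ell<j<m$, each product in $G_j\setminus\{h_j\}$ has weight $M^{m-j}$. Each product in $G_m$ has weight one.
- *Leader.* For $1\le j<m$, each product in $G_j\setminus\{h_j\}$ has weight $M^{m-j}$. Each product in $G_m\setminus\{h_m\}$ has weight one, and $h_m$ has weight $(1+2\nu)/(1-2\nu)$.

As $M\to\infty$, each class distribution converges on every assortment. Let $Q_h$ be the uniform mixture of the limiting choice tables.

**Lemma 6.** Let $s\in\mathcal H$, and let $S$ satisfy $S\cap G_j=\{s_j\}$ for all $j$. Then
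$$
Q_h(\cdot\mid S)=\underbrace{\frac1m\Big(\sum_{j<m}\mathbf e_{s_j}+\tfrac12\mathbf e_{s_m}+\tfrac12\mathbf e_0\Big)}_{=:Q_0(\cdot\mid S)}+\frac\nu m\,\mathbb 1\{s=h\}\,(\mathbf e_{h_m}-\mathbf e_0).
$$
If $s=h$, substitute $\ell$ has limiting distribution $\mathbf e_{h_\ell}$, and the leader has limiting distribution $(\frac12+\nu)\mathbf e_{h_m}+(\frac12-\nu)\mathbf e_0$.

*Proof.* Let $j_1<\dots<j_q$ be the indices $j<m$ with $s_j\ne h_j$. Every substitute $\ell$ outside this list buys $s_\ell=h_\ell$.

If $q\ge1$, the leader buys $s_{j_1}$, and substitute $j_p$ buys $s_{j_{p+1}}$ for $p<q$. Substitute $j_q$ chooses uniformly between $s_m$ and $0$. Thus each $s_j$ with $j<m$ is bought by exactly one class, and the mixture equals $Q_0$.

If $q=0$, the leader chooses between $s_m$ and $0$. It buys $s_m$ with probability $\frac12+\nu\,\mathbb 1\{s_m=h_m\}$. ∎

**Passing to finite weights.** For a fixed algorithm and horizon, expected regret is continuous in the finitely many entries of the choice table. Separation is continuous in the class distributions, and a unique optimal assortment stays optimal under small perturbations. It therefore suffices to prove a lower bound for limiting tables that have a unique optimal assortment with condition number strictly below $\gamma$. Half of that bound then holds for a sufficiently large finite $M$, with Assumption 2 satisfied.

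### D.2 Lower Bound with One Product per Category

*Proof of Theorem 3.* Take $m=L$, let the groups be the categories, and use the tables $Q_h$ with
$$
\nu=\tfrac15\min\{1,\sqrt{LH/T}\},\qquad H=n^L.
$$
By Lemma 6, $S_h=\{h_1,\dots,h_L\}$ is uniquely optimal under $Q_h$, and every other feasible assortment loses $\nu/L$. The class distributions on $S_h$ have disjoint supports. Their separation is therefore one, and the condition number is $L+1$.

On $\mathcal F$, the tables $Q_0$ and $Q_h$ differ only at $S_h$. There, their divergence is
$$
\mathrm{KL}\big(Q_0(\cdot\mid S_h)\,\|\,Q_h(\cdot\mid S_h)\big)=-\frac1{2L}\log(1-4\nu^2)\le\frac{3\nu^2}{L}.
$$
Apply Lemma 10 to $T(S_h)/T$, average over $h$, and use Jensen's inequality:
$$
\frac1H\sum_h\mathbb E_h\frac{T(S_h)}T\le\frac1H+\sqrt{\frac{3\nu^2T}{2LH}}\le\frac34.
$$
Some $h$ thus has expected regret at least $\nu T/(4L)$. Passing to finite weights completes the proof. ∎

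### D.3 Steering Classes

From now on, the groups partition $N-1$ products, each with revenue $4/17$. The remaining product $\star$ has revenue one. For $s\in\mathcal H$, we now write $S_s=\{\star,s_1,\dots,s_m\}$. These assortments are *regular*, and all others are *irregular*. Define
$$
B_j=(m+1)^m+(m+1)^{j-1},\qquad B=\sum_{j=1}^mB_j,\qquad\omega_j=\frac{B_j}B,\qquad
\Delta_0=\frac1{408(m+1)^{2m+2}}.
$$
Since $B<(m+1)^{m+1}$, we have $1/(m+1)\le\omega_j\le1$.

Both steering classes give weight $\omega_j$ to every product in $G_j$. The first gives weight zero to $\star$, and the second gives it weight one. Let $\bar P$ be their uniform mixture.

**Lemma 7.** Under $\bar P$, every regular assortment has revenue $9/34$, and every irregular assortment has revenue at most $9/34-\Delta_0$. Moreover,
$$
\bar P(i\mid S)\ge\frac1{2(m+1)|S_+|}\qquad(i\in S_+).
$$

*Proof.* All weights of the second class lie in $[1/(m+1),1]$, which gives the probability bound.

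If $\star\notin S$, the revenue is at most $8/34$. Suppose that $\star\in S$, and let $n_j=|S\cap G_j|$ and $z=\sum_jn_j\omega_j$. The revenue is
$$
\frac12\left(\frac{4z/17}{1+z}+\frac{1+4z/17}{2+z}\right)=\frac{9-\psi(z)}{34},\qquad
\psi(z)=\frac{(z-1)^2}{(1+z)(2+z)}.
$$

We claim that $z=1$ exactly when all $n_j=1$. If $\sum_jn_j\ge m+1$, then $\sum_jn_jB_j>(m+1)^{m+1}>B$. Otherwise,
$$
\sum_jn_jB_j=\Big(\sum_jn_j\Big)(m+1)^m+\sum_jn_j(m+1)^{j-1}
$$
is an expansion in base $m+1$. Uniqueness of that expansion proves the claim.

An irregular assortment containing $\star$ therefore has $|z-1|\ge1/B$. The derivative $\psi'(z)=9/(2+z)^2-4/(1+z)^2$ has the sign of $z-1$. Hence
$$
\psi(z)\ge\min\{\psi(1-1/B),\ \psi(1+1/B)\}\ge\frac1{12B^2}\ge34\Delta_0.\qquad\blacksquare
$$

### D.4 Embedding a Hidden Assortment

**Lemma 8.** Suppose that $\mathcal F$ contains all regular assortments. Let $Q_0$ and $(Q_h)_{h\in\mathcal H}$ be choice tables, and let $\tau\in(0,1]$, such that:

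1. $Q_h(\cdot\mid S_s)=Q_0(\cdot\mid S_s)$ whenever $s\ne h$.
2. All regular assortments have the same revenue under $Q_0$.
3. The revenue of $S_h$ under $Q_h$ exceeds that value by $\tau$.

Set
$$
\mu=\frac1{20(m+2)}\min\Big\{\sqrt{H/T},\ \Delta_0(NT)^{-1/3}\Big\},\qquad P_h=(1-\mu)\bar P+\mu Q_h.
$$
Then $S_h$ is uniquely optimal under $P_h$. For every algorithm, some $h$ satisfies
$$
\mathbb E_h\,\mathrm{Regret}(T)\ge\frac{\tau}{160(m+2)}\min\Big\{\sqrt{HT},\ \Delta_0N^{-1/3}T^{2/3}\Big\}.
$$

*Proof.* Note that $\mu\le\Delta_0/4\le1/2$. Under $P_h$, each regular assortment other than $S_h$ loses $\mu\tau$ relative to $S_h$. By Lemma 7, each irregular assortment loses at least
$$
(1-\mu)\Delta_0-\mu\ge\Delta_0/4\ge\mu\tau.
$$

Let $q=\lfloor2\mu T/\Delta_0\rfloor$. Let $\mathcal E_h$ be the event that at most $q$ offers are irregular and $T(S_h)>T/2$. Outside $\mathcal E_h$, the regret under $P_h$ is at least $\mu\tau T/2$.

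Modify the algorithm so that, just before its $(q+1)$-st irregular offer, it switches permanently to a fixed regular assortment. This does not change the probability of $\mathcal E_h$ by a negative amount, because the two algorithms act identically whenever the original one realizes $\mathcal E_h$. It is therefore enough to bound the probability of $T(S_h)>T/2$ for the modified algorithm.

Let $P_0=(1-\mu)\bar P+\mu Q_0$. The inequality $\mathrm{KL}\le\chi^2$ and Lemma 7 give
$$
\mathrm{KL}\big(P_0(\cdot\mid S)\,\|\,P_h(\cdot\mid S)\big)\le16\mu^2(m+1)|S_+|.
$$
This divergence is zero on regular assortments other than $S_h$. Averaged over $h$, the total divergence in Lemma 10 is thus at most
$$
\frac{16(m+2)^2\mu^2T}{H}+\frac{64(m+2)N\mu^3T}{\Delta_0}\le0.04+0.008<0.05.
$$
The events $\{T(S_h)>T/2\}$ are disjoint, so their average probability under $P_0$ is at most $1/H\le1/2$. Lemma 10 and Jensen's inequality yield
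$$
\frac1H\sum_h\mathbb P_h(\mathcal E_h)\le\frac12+\sqrt{0.025}\le\frac34.
$$
The expected regret, averaged over $h$, is at least $\mu\tau T/8$. ∎

### D.5 Lower Bound under Capacity Constraints

*Proof of Theorem 2.* Take $m=L-2$ and groups of size at least $n$, so that $H\ge n^{L-2}$. Regular assortments have $L-1$ products and are feasible.

Use the relay with $\nu=1/4$. By Lemma 6, the conditions of Lemma 8 hold with $\tau=1/(17m)$, where $Q_0$ is extended arbitrarily to the remaining assortments. The tables $P_h$ have $m+2=L$ classes. Since $\Delta_0\ge L^{-2L}/408$, Lemma 8 gives the claimed regret bound for these tables.

It remains to check separation on $S_h$. The two steering distributions there are
$$
\tfrac12\Big(\mathbf e_0+\sum_j\omega_j\mathbf e_{h_j}\Big),\qquad
\tfrac13\Big(\mathbf e_0+\mathbf e_\star+\sum_j\omega_j\mathbf e_{h_j}\Big).
$$
Form a linear combination $u$ with coefficients $a',a''$ on these two classes, $a_j$ on substitute $j$, and $a_m$ on the leader. Suppose that $\|u\|_1\le1$, and put $p=a'/2+a''/3$. Then
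$$
u_\star=\frac{a''}3,\qquad u_0=p+\frac{a_m}4,\qquad u_{h_m}=\omega_mp+\frac{3a_m}4,\qquad u_{h_j}=\omega_jp+a_j\quad(j<m).
$$
Since $3u_0-u_{h_m}=(3-\omega_m)p$, we have $|p|\le3/2$. It follows that
$$
|a''|\le3,\qquad|a'|\le5,\qquad|a_m|\le\frac{10}3,\qquad\sum_{j<m}|a_j|\le\frac52.
$$
These bounds sum to less than $14$, so the separation exceeds $1/14$. As $|(S_h)_+|=L$, the condition number is less than $14L$. Passing to finite weights completes the proof. ∎

## Appendix E: Bounded-Weight Extension (Theorem 4)

*Proof of Theorem 4.* Use the products of Appendix D.3, with groups of size at least $\lfloor(N-1)/m\rfloor$. The steering classes already have weights in $[0,1]$. We construct tables $Q_h$ satisfying the conditions of Lemma 8, using $1+\frac32m(m+1)$ classes with such weights.

**Two identities.** For a nonnegative vector $w$ indexed by $\{0,\dots,N\}$ with $w_0>0$, let $\pi[w]$ be the logit choice table with weights $w_i/w_0$. For $0\le j\le m$, let $\mathbf b_j$ be the indicator vector of $\bigcup_{k>j}(G_k\setminus\{h_k\})$. In particular, $\mathbf b_m=0$.

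A *stage-$j$ base* is a nonnegative vector $u$ with the following properties:

- It does not depend on $h$.
- It is constant on each group and vanishes on $G_k$ for $k>j$.
- It satisfies $u_0\ge1\ge u_i$ for every product $i$.

The *size* of $u$ is its total weight on $(S_s)_+$, which does not depend on $s$.

If $u$ is a stage-$(j-1)$ base, then on every regular assortment,
$$
\pi[u+\mathbf b_{j-1}]+\pi[u+\mathbf e_{h_j}+\mathbf b_j]=\pi[u+\mathbf b_j]+\pi[u+\mathbf 1_{G_j}+\mathbf b_j]. \tag{6}
$$
Indeed, on each side, one term gives the offered product $s_j$ weight one and the other gives it weight zero. All other offered weights agree.

If $u,u'$ are stage-$j$ bases of equal size and $\lambda\in[0,1]$, then on every regular assortment,
$$
\lambda\pi[u+\mathbf b_j]+(1-\lambda)\pi[u'+\mathbf b_j]=\pi[\lambda u+(1-\lambda)u'+\mathbf b_j]. \tag{7}
$$
This holds because the denominators are equal.

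**A mixture that hides $h$.** Begin with $m+1$ *root classes*, each of unit mass:
$$
\pi\big[(p-\tfrac12)\mathbf e_0+\tfrac12\mathbf e_\star+\mathbf b_0\big],\qquad p=2,\dots,m+2.
$$
We add classes in stages and maintain the following invariant. After stage $j$, the total mass is $(m+1)2^j$. On regular assortments, the mass-weighted sum of all classes equals a positive combination of terms $\pi[u+\mathbf b_j]$, with one stage-$j$ base of each size $2,\dots,m+2+j$. The coefficients do not depend on $h$.

The invariant holds for $j=0$. At stage $j\ge1$, the current representation has $m+j$ terms. For each term $\pi[u+\mathbf b_{j-1}]$, add the class $\pi[u+\mathbf e_{h_j}+\mathbf b_j]$ with mass equal to that term's coefficient. Apply (6), and then merge terms of equal size using (7). This restores the invariant.

After stage $m$, the number of classes is
$$
m+1+\sum_{j=1}^m(m+j)=1+\tfrac32m(m+1).
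$$
Normalize their masses to sum to one. Since $\mathbf b_m=0$, the mixture agrees on regular assortments with a table $Q_0$ that does not depend on $h$. Bases are constant on groups, so all regular assortments have the same revenue under $Q_0$.

**A signal visible only at $S_h$.** Use partial fractions to define $\tau_2,\dots,\tau_{m+2}$ by
$$
f(d):=\kappa\,\frac{\prod_{k=1}^m(k-d)}{\prod_{p=2}^{m+2}(p+d)}=\sum_{p=2}^{m+2}\frac{\tau_p}{p+d}.
$$
Choose $\kappa>0$, depending only on $m$, small enough that every $|\tau_p|\le1/2$. In root class $p$, add $\tau_p$ to the weight of $\star$ and subtract it from the weight of $0$. Leave all other classes and all masses unchanged, and call the resulting mixture $Q_h$.

On $S_s$, root class $p$ still has denominator $p+d$, where $d=\#\{j:s_j\ne h_j\}$. Therefore
$$
Q_h(\cdot\mid S_s)=Q_0(\cdot\mid S_s)+\frac{f(d)}{(m+1)2^m}(\mathbf e_\star-\mathbf e_0).
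$$
We have $f(1)=\dots=f(m)=0$ and $f(0)>0$. Lemma 8 thus applies with $\tau=f(0)/((m+1)2^m)$.

In every class, product weights lie in $[0,1]$ and the no-purchase weight is at least one. The normalized weights therefore lie in $[0,1]$. Together with the steering classes, we use $3+\frac32m(m+1)\le L$ classes. Any remaining classes receive share zero.

Finally, $T\ge N^{3m+2}$ implies $N^{-1/3}T^{2/3}\ge\sqrt{N^mT}$, and $H\ge(N/(4m))^m$. Lemma 8 gives the claimed bound. ∎

## Appendix F: Auxiliary Lemmas

**Lemma 9 (Elliptical potential; cf. [1]).** Let $a_1,\dots,a_n,\phi_1,\dots,\phi_n\in\mathbb R^D$ have Euclidean norm at most $W$, where $W\ge1$. Suppose that $\langle a_j,\phi_j\rangle=1$ and $\sum_{i<j}\langle a_j,\phi_i\rangle^2\le1$ for all $j$. Then $n\le20D\log(eW)$.

*Proof.* Let $V_j=W^{-2}I_D+\sum_{i<j}\phi_i\phi_i^\top$. Then $a_j^\top V_ja_j\le2$, so Cauchy–Schwarz gives $\phi_j^\top V_j^{-1}\phi_j\ge1/2$. By the matrix determinant lemma and the arithmetic–geometric mean inequality,
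$$
(3/2)^n\le\frac{\det V_{n+1}}{\det V_1}\le(1+nW^4/D)^D.
$$
With $u=n/D$, this gives
$$
\tfrac25u\le\log(1+u)+4\log W\le1+\tfrac15u+4\log W.
$$
Hence $u\le5+20\log W$. ∎

**Lemma 10 (Change of measure; Lemma 15.1 of [15] and Pinsker's inequality).** Run an algorithm under two choice tables $P$ and $P'$. For every $[0,1]$-valued function $Z$ of the history,
$$
\mathbb E_{P'}Z\le\mathbb E_PZ+\sqrt{\tfrac12\sum_S\mathbb E_P[T(S)]\,\mathrm{KL}\big(P(\cdot\mid S)\,\|\,P'(\cdot\mid S)\big)}.
$$

## Appendix G: Limitations

Our upper bound, and hence our tightness claim, requires Assumption 2. It does not cover models whose class distributions are linearly dependent on every optimal assortment. The two sides of Corollary 1 differ by a factor $N^{5/2}$, so we determine the growth of the exponent with $L$ but not its additive constant. For weights in $[0,1]$, we do not know whether the exponent $\Omega(\sqrt L)$ in Theorem 4 is tight. Finally, `OFU-LCL` searches over exponentially many models and is not computationally efficient.
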